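# Averaged Stationarity in Federated Nonconvex-PL Minimax Optimization Takes $\tilde\Theta(\kappa^{3/2}\epsilon^{-2})$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated gradient descent ascent methods such as AdaFGDA guarantee that the gradient norm of the value function, averaged over the whole training run, is at most $\epsilon$. For nonconvex-PL problems with condition number $\kappa$, the best known communication complexity of this guarantee is $O(\kappa^2\epsilon^{-2})$, and the best known lower bound is $\Omega(\kappa\epsilon^{-2})$. We show that the answer is $\tilde\Theta(\kappa^{3/2}\epsilon^{-2})$ for algorithms whose clients keep their primal variables close to the global model. The lower bound allows exact gradients, randomization, unrestricted messages and any number of local steps. More generally, if the primal variables drift by $D$ within a round, the complexity is $\tilde\Theta\big(\kappa L\Delta\epsilon^{-2}\min\{\sqrt\kappa,1+\epsilon/(LD)\}\big)$. Client drift is therefore necessary for the smallest number of rounds. Our matching algorithm also has $O(\epsilon^{-3})$ stochastic gradient complexity and needs no bound on heterogeneity.

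## 1 Introduction

We consider the minimax problem shared by $K$ clients,

$$\min_{x}\max_{y}\ f(x,y)=\frac1K\sum_{k=1}^Kf^k(x,y),\qquad f^k(x,y)=\mathbb E f^k(x,y;\xi^k).\tag{1}$$

The local functions are $L$-smooth. The global function may be nonconvex in $x$ and satisfies the $\mu$-Polyak-Łojasiewicz (PL) condition in $y$. Let $\kappa=L/\mu$ and $F(x)=\max_yf(x,y)$.

Huang, Wang, Li and Chen [7] prove that the averaged client models $\bar x_t$ of their FGDA and AdaFGDA algorithms satisfy

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar x_t)\|\le\epsilon\tag{2}$$

after $\tilde O(\epsilon^{-3})$ gradient calls and $\tilde O(\epsilon^{-2})$ communication rounds. The exponent of $\epsilon$ in the number of rounds matches the lower bound for minimization [13]. The room for improvement lies in the dependence on $\kappa$.

Guarantee (2) concerns the models held throughout training. It is stronger than a guarantee for one output, which may be refined at the end. Table 1 shows that the known communication complexities of the two guarantees differ by a factor $\kappa$.

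**Table 1.** Complexities for the nonconvex-PL problem (1) at small $\epsilon$.

| Result | Guarantee | Gradients per client | Rounds |
|---|---|---|---|
| AdaFGDA [7], $\kappa$ fixed | average | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-2})$ |
| FedSGDA-M [16] | average | $O(\kappa^3\epsilon^{-3}/K)$ | $O(\kappa^2\epsilon^{-2})$ |
| FESS-GDA [14] | one output | $O(\kappa^2\epsilon^{-4}/K)$ | $O(\kappa\epsilon^{-2})$ |
| Deterministic lower bound [12] | one output | one per round | $\Omega(\kappa\epsilon^{-2})$ |
| **Theorem 1** | average, small drift | any number | $\tilde\Omega(\kappa^{3/2}\epsilon^{-2})$ |
| **Theorem 2** | average, small drift | $O(\kappa^{5/2}\epsilon^{-3}/K)$ | $O(\kappa^{3/2}\epsilon^{-2})$ |

This raises the following question.

> **How many rounds does the averaged guarantee (2) require, and can local computation make it as cheap as finding one stationary point?**

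The answer depends on how far the clients move their primal variables within a round. Our contributions are as follows.

1. We prove a lower bound of $\Omega(\kappa^{3/2}L\Delta\epsilon^{-2}/\sqrt{\log\kappa})$ rounds for algorithms with small primal drift, where $\Delta$ is the initial gap. The logarithm disappears when the norm in (2) is raised to any power $r>1$.
2. We give a single-loop algorithm that uses $O(\kappa^{3/2}L\Delta\epsilon^{-2})$ rounds. For guarantee (2), it improves both complexities of FedSGDA-M by $\sqrt\kappa$.
3. We determine the whole trade-off between drift and communication, up to logarithms of $\kappa$.

## 2 Related Works

This section reviews the closest algorithms and lower bounds, and identifies the ideas we take from them.

### 2.1 Federated Minimax Algorithms

AdaFGDA [7] and FedSGDA-M [16] combine local descent ascent steps with variance reduction, and both bound an average along the run. Such sums of gradient norms are known as local regret in online learning [6].

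Smoothed gradient descent ascent was introduced by Zhang et al. [19], analyzed under the PL condition by Yang et al. [17], and extended to federated problems by Shen et al. [14]. It reaches a stationary point of $F$ in $O(\kappa\epsilon^{-2})$ iterations with the help of a final conversion step. Our upper bounds use this iteration and its merit function, together with the SARAH/SPIDER estimator [4, 10]. The changes are a slower proximal center and an analysis that controls $\nabla F$ along the run.

### 2.2 Lower Bounds

The closest result is the $\Omega(\kappa L\Delta\epsilon^{-2})$ bound of Pan and Li [12] for deterministic first-order methods. It is tight for one output, so any larger bound must charge the intermediate models. Ha [5] proves a $\kappa^2$ dependence for gradient descent ascent with a fixed timescale ratio. Zhang, Wu and Yang [20] give stochastic lower bounds for one output under strong concavity.

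We use four known devices:

- the nonconvex chain of Carmon et al. [3];
- dual chains placed between primal links [9, 21];
- PL chains of length proportional to $\kappa$ [18], used for distributed minimization in [2];
- links that alternate between clients and are hidden in random directions [1, 15].

We add two ingredients. The first is a PL chain that the primal variable can switch off completely. The second is a family of such chains at all dyadic scales, with a counting argument across scales.

## 3 Preliminaries

### 3.1 Notations

Norms are Euclidean or spectral, and $L$-smooth means having an $L$-Lipschitz gradient. The letters $c$ and $C$ denote positive constants that may change between lines and depend at most on the exponent $r$ below. In our results, $\tilde\Theta$ and $\tilde\Omega$ hide only logarithms of $\kappa$.

### 3.2 Some Assumptions

**Assumption 1.** Every sample function $f^k(\cdot,\cdot;\xi^k)$ is $L$-smooth jointly in $(x,y)$. Its gradient is unbiased with variance at most $\sigma^2$.

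**Assumption 2.** For all $x$, the maximum $F(x)$ is attained, and $\|\nabla_yf(x,y)\|^2\ge2\mu(F(x)-f(x,y))$ for all $y$, where $0<\mu\le L$.

**Assumption 3.** The initial point satisfies $F(x_1)-\inf F\le\Delta$ and $F(x_1)-f(x_1,y_1)\le\Delta$.

The analysis in [7] also assumes bounded heterogeneity, $\|\nabla f^k-\nabla f^{k'}\|\le\delta$. Our hard instances satisfy this condition, and our algorithms do not need it.

**Lemma 1** ([8], [11, Lemma A.5]). *Under Assumptions 1 and 2, $\nabla F(x)=\nabla_xf(x,y^*)$ for every maximizer $y^*$, and $F$ is $L(1+\kappa)$-smooth. The distance from $y$ to the set of maximizers is at most $\sqrt{2(F(x)-f(x,y))/\mu}\le\|\nabla_yf(x,y)\|/\mu$.*

### 3.3 Federated Algorithms and Their Drift

An algorithm runs for $R$ rounds and may be randomized. In each round, every client adaptively makes up to $Q$ calls to the first-order oracle of its own function. At the end of round $t$, all information is shared and the algorithm reports a model $\bar x_t$. The numbers $R$ and $Q$ are arbitrary but independent of the dimension.

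The **drift** $D_t$ is the largest distance between $\bar x_t$ and the primal part of a query made in round $t$. Dual queries are unrestricted, and so is the movement between rounds.

For $r\in[1,2]$, the algorithm is **$(\epsilon,D,r)$-accurate** on an instance if

$$\frac1R\sum_{t=1}^R\mathbb E\|\nabla F(\bar x_t)\|^r\le\epsilon^r,\qquad\frac1R\sum_{t=1}^R\mathbb ED_t^r\le D^r.\tag{3}$$

A method with $q$ local steps per round can report a uniformly chosen one of that round's $q$ averaged models. For $r=1$, the first inequality in (3) is then exactly (2).

## 4 A Hard Instance and a Matching Algorithm

### 4.1 Locks

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let

$$\mathrm{cl}(s)=\int_0^s\Gamma(3-|s'|)\,ds',\qquad\psi(s)=2\int_0^s\Gamma(s'-2)\,ds'.$$

For a unit vector $u\in\mathbb R^N$, the **reading** of $u$ at $v$ is

$$\zeta_u(v)=\mathrm{cl}\big(\langle u,v\rangle-\psi(\|v\|)\big).$$

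A **lock** has $m=2n$ link vectors $u_1,\dots,u_m$ and a key $u_*$, all of unit length. Its inputs are an activation $a\in[0,1]$ and a vector $v\in\mathbb R^N$. Its dual variable is

$$y=\big(\sqrt m\,s,\ \sqrt m\,w,\ Z_1/\sqrt m,\dots,Z_m/\sqrt m\big),\qquad s\in\mathbb R,\quad w,Z_l\in\mathbb R^N.$$

Write $\zeta_l=\zeta_{u_l}(Z_l)$ and $\zeta_*=\zeta_{u_*}(w)$. Let $\gamma_0=1$, $\gamma_l=\Gamma(4\zeta_l-1)$ and $\alpha_l=\Gamma(m(s-1)-l+1)$. Define

$$
\begin{aligned}
U&=\frac1m\sum_{l=1}^m\Big[\tfrac12\alpha_l^2+3\alpha_l-\alpha_l\gamma_{l-1}(3+\zeta_l)\Big]-\eta\,\Gamma(s-2)(3-\zeta_*)\,\frac1n\sum_{l>n}\gamma_l,\\
E_0&=\frac A2s^2+\frac12\|w-\eta v\|^2+\frac1{2m}\sum_l\|Z_l\|^2,\\
E&=E_0-4AB\,\Gamma(2a-1)\,\mathrm{cl}(s/B)+\Gamma(2a)\,U,\\
\mathcal L(a,v,y)&=\tfrac12\|v\|^2-E/\eta^2-A'a.
\end{aligned}\tag{4}
$$

The absolute constants $B,\eta,A,A'$ are fixed in the proof of Lemma 3.

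At $a=0$, the lock does not depend on its vectors. As $a$ increases, the chain is first switched on far from the maximizer. The maximizer is then pulled through the chain. At $a=1$, the gradient of $\max_y\mathcal L$ in $v$ is large unless $v$ is close to the key.

We call $\alpha_l\gamma_{l-1}(3+\zeta_l)$ the $l$-th *link term*. Split the clients into two groups of nearly equal size. One group holds the odd link terms and the other holds the even ones. Each link term is multiplied by $K/(\text{group size})\le3$, and all other terms are common to all clients. This defines local locks $\mathcal L^k$ with average $\mathcal L$.

### 4.2 The Instance

The instance has $M$ **main locks**, with primal blocks $X_i$ and dual blocks $Y_i$. Let $\tau_i$ be the reading of the $i$-th main key at $X_i$, and let $\tau_0=1$.

It also has **side locks** $(i,j,h)$, with their own blocks $X_{ijh}$ and $Y_{ijh}$, for

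$$1\le i<M,\qquad6\le j\le J,\qquad2^{j-3}+3\le h\le2^{j+2}.$$

We call $j$ the level. Take positive weights with $\sum_j\omega_j^2\le c_0$, where $c_0$ is a small absolute constant. Put $\varrho_j=\omega_j2^{-j}$ and $\chi(s)=\Gamma(5-2|s|)$, and define

$$f=\sum_{i=1}^M\mathcal L_i\big(\Gamma(4\tau_{i-1}-1),X_i,Y_i\big)+\sum_{i,j,h}\varrho_j^2\,\mathcal L_{ijh}\Big(\chi(2^j\tau_i-h),\frac{\sqrt m\,X_{ijh}}{\varrho_j},\frac{Y_{ijh}}{\varrho_j}\Big).\tag{5}$$

The function $f^k$ uses the local locks, and the initial point is the origin. A side lock is **armed** when $|2^j\tau_i-h|\le2$, in which case its activation is $1$. Its activation is $0$ when $|2^j\tau_i-h|\ge5/2$.

The mechanism is as follows. Finding a key takes about $\kappa$ rounds. To find the next main key, the algorithm must hold $\tau_i$ above $1/4$, where side locks are armed. An armed lock with an unknown key contributes a gradient of order $\sqrt\kappa\,\varrho_j$. The algorithm can avoid this cost by finding the key while the lock is only partly active. However, locks of the next level are armed at that position, so it faces the same choice at half the scale and twice as often.

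### 4.3 The Algorithm

Let $C_1$ be a large absolute constant and $S=\lceil C_1\kappa\log(2\kappa)\rceil$.

> **Algorithm 1. Smoothed descent ascent with a slow center.** Set $z_1=x_1$. In round $t$, the clients estimate $\nabla f(x_t,y_t)$ by $g_t=(g_t^x,g_t^y)$, and the server sets
> $$x_{t+1}=x_t-\tfrac{3}{500L}\big(g_t^x+2L(x_t-z_t)\big),\qquad y_{t+1}=y_t+\tfrac1{500L}g_t^y,$$
> $$z_{t+1}=z_t+\beta_t(x_{t+1}-z_t).$$
> **Schedule A.** Take $\beta_t=0$ for $t\le S$, and $\beta_t=\beta=\kappa^{-3/2}/C_1$ afterwards. Report $\bar x_t=x_t$.
>
> **Schedule B.** Take $\beta_t=\beta=\min\{1,LD/\epsilon\}$ when $S$ divides $t$, and $\beta_t=0$ otherwise. Report $x_t$ in the first $S$ rounds. In each later block of $S$ rounds, report the first iterate of that block.

If $\sigma=0$, then $g_t$ is the exact gradient. Otherwise, a batch of size $b$ consists of $\lceil b/K\rceil$ fresh samples at every client. The first $S$ rounds use batches of size $\kappa^{3/2}\sigma^2/(L\Delta)$.

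The remaining rounds are grouped into periods of length $q=\lceil\kappa\sigma/\epsilon\rceil$. The first round of a period uses a batch of size $C_1q^2$. Every other round adds to $g_{t-1}$ the mean gradient difference between $(x_t,y_t)$ and $(x_{t-1},y_{t-1})$ on a batch of size $C_1q$.

## 5 Complexity Analysis

This section states the bounds. The proofs are in the Appendix.

### 5.1 Lower Bound on Communication

**Theorem 1.** *Let $r\in[1,2]$, $K\ge2$, $\kappa\ge C$, $\epsilon^2\le cL\Delta$ and $D\in[0,\infty]$. Put $\ell=\log\kappa$ if $r=1$, and $\ell=1$ otherwise. Suppose an algorithm is $(\epsilon,D,r)$-accurate on every instance that satisfies Assumptions 1–3 with $\sigma=0$ and $\delta\le\sqrt{L\Delta}$. Then, for any value of $Q$,*

$$R\ \ge\ c\,\frac{\kappa L\Delta}{\epsilon^2}\,\min\Big\{\sqrt{\frac\kappa\ell},\ 1+\frac{\epsilon}{\ell LD}\Big\}.$$

**Remark 1.** The conditions of [7, Theorem 1] limit the effective primal step size of AdaFGDA to $1/(\kappa^2qL)$, where $q$ is its number of local steps. Its drift is thus $O(1/(\kappa^2L))$ times the size of its primal gradient estimators. The first term of the minimum applies even if those estimators are as large as $\kappa^{3/2}\epsilon/\sqrt{\log\kappa}$ on average.

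**Remark 2.** Taking $D=0$ and $Q=1$ gives a bound for single-machine methods: any randomized first-order method needs $\tilde\Omega(\kappa^{3/2}L\Delta\epsilon^{-2})$ queries to make the average of $\|\nabla F\|$ over its query points at most $\epsilon$. This is not an effect of a poor start. The hard instance has initial gradient $O(\epsilon)$ and initial dual gap $O(\epsilon^2/L)$.

### 5.2 Convergence Properties of Algorithm 1

In both theorems below, Assumptions 1–3 hold, $r\in[1,2)$, and

$$\big(\epsilon^2/(L\Delta)\big)^{2-r}\le\kappa^{-3r}.\tag{6}$$

**Theorem 2.** *With Schedule A and $R=\lceil C_1^2\kappa^{3/2}L\Delta/\epsilon^2\rceil$, Algorithm 1 is $(\epsilon,\epsilon/(\kappa L),r)$-accurate. Its drift is zero if $\sigma=0$. The number of gradient calls per client is*

$$O\Big(R+\frac{\kappa^{5/2}L\Delta\sigma}{K\epsilon^3}+\frac{\kappa^2\sigma^2}{K\epsilon^2}\Big).$$

**Theorem 3.** *Let $\sigma=0$ and $D\ge\epsilon/(L\sqrt\kappa)$. With Schedule B, Algorithm 1 is $(\epsilon,D,r)$-accurate for*

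$$R=S\Big\lceil\frac{C_1L\Delta}{\beta\epsilon^2}\Big\rceil=O\Big(\frac{\kappa\log(2\kappa)L\Delta}{\epsilon^2}\Big(1+\frac\epsilon{LD}\Big)\Big).$$

**Remark 3.** With exact gradients, $r\in[1,2)$ and small $\epsilon$, the optimal number of rounds for every $D$ is therefore

$$\tilde\Theta\Big(\frac{\kappa L\Delta}{\epsilon^2}\min\Big\{\sqrt\kappa,\ 1+\frac\epsilon{LD}\Big\}\Big).$$

For $1<r<2$ and $D\le\epsilon/(L\sqrt\kappa)$, the bounds match up to a constant.

**Remark 4.** The upper bounds need $r<2$ only because of the first $S$ rounds. After those rounds, their proofs bound the mean square.

For $r=2$, the start alone forces $\Omega(\kappa^2L\Delta\epsilon^{-2})$ rounds, which is the order attained in [16]. To see this, scale the single lock $\mathcal L(1,\sqrt m\,x,y)$, with $m=\Theta(\kappa)$, to smoothness $L$ and gaps at most $\Delta$. Lemma 3(d) and the proof of Lemma 5 give $\|\nabla F(\bar x_t)\|^2\ge c\kappa L\Delta$ in the first $c\kappa$ rounds, with probability at least $3/4$.

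## 6 Conclusion

For algorithms with small primal drift, the communication complexity of guarantee (2) can be lowered from $\kappa^2\epsilon^{-2}$ to $\kappa^{3/2}\epsilon^{-2}$, and no further up to logarithms. Reaching $\kappa\epsilon^{-2}$ requires a drift of about $\epsilon/L$. We leave open the exact logarithmic factors and the strongly concave case, since our hard instance is not concave. We do not claim that the dependence on $\kappa$ of the gradient count in Theorem 2 is optimal.

## A Appendix

### A.1 Properties of the Hard Instance

The following facts are immediate from the definition of a reading:

$$|\zeta_u|\le3,\qquad\zeta_u(v)\le\|v\|,\qquad\|\nabla\zeta_u\|\le3,\qquad\|\nabla^2\zeta_u\|\le C.$$

Moreover, $\zeta_u(v)=\langle u,v\rangle$ for $\|v\|\le2$, and $\zeta_u$ is a negative constant for $\|v\|\ge9$.

**Lemma 2.** *Let $\lambda_1\in[0,1]$, $\lambda_2\ge0$ and $\|v-\lambda_1u-\lambda_2\nabla\zeta_u(v)\|<1/2$.*

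*(a) If $\lambda_1+\lambda_2\le1$, then $\|v\|<2$.*

*(b) If $\lambda_1+\lambda_2\ge1$, then $\zeta_u(v)>1/2$.*

*Proof.* We have $\nabla\zeta_u=\mathrm{cl}'\cdot(u-\psi'v/\|v\|)$ with $\mathrm{cl}'\in[0,1]$. The vector in the hypothesis thus equals $\theta v-\lambda u$, where $\theta\ge1$ and $0\le\lambda\le\lambda_1+\lambda_2$. So $v$ is within $1/2$ of $(\lambda/\theta)u$. This proves (a), and also gives $\langle u,v\rangle\ge\|v\|-1$.

For (b), if $\|v\|\le2$, then $\zeta_u(v)=\langle u,v\rangle>\lambda_1+\lambda_2-1/2$. Suppose instead that $\|v\|>2$. The component of $\theta v-\lambda u$ along $v$ is at least $\|v\|-1+\lambda_2\,\mathrm{cl}'\cdot(\psi'-1)$, which forces $\psi'(\|v\|)<1$. Convexity of $\psi$ gives $\psi(\|v\|)\le\|v\|-2$, and hence $\zeta_u(v)\ge1$. ∎

**Lemma 3.** *The constants in (4) can be chosen so that the following hold.*

*(a) The map $(a,\xi,y)\mapsto\mathcal L^k(a,\sqrt m\,\xi,y)$ is $C$-smooth, $|\partial_a\mathcal L^k|\le C$, and $\partial_a\mathcal L\le0$. The gradient of $\mathcal L^k-\mathcal L$ has norm at most $C$ and vanishes at $a=0$.*

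*(b) For all $(a,v)$, the function $\mathcal L(a,v,\cdot)$ satisfies the PL condition with constant $c/m$.*

*(c) The difference $\max_y\mathcal L-\|v\|^2/2$ lies in $[-C,C]$, and it is zero at $a=0$.*

*(d) Let $a=1$, and let $p=\nabla_v\mathcal L$ at a maximizer. Then $p=v-u_*$ if $\|v\|\le9$, and $\|p\|\ge6$ otherwise.*

*Proof.* Choose $B\ge2$ with $|\mathrm{cl}''|\le B/16$. Choose $\eta\le1/6$ so that the Hessian of $\eta\Gamma(s-2)(3-\zeta_*)$ in $(s,w)$ has norm at most $1/4$. At most one $\alpha_l$ has a nonzero derivative at any $s$, and that derivative is $O(m)$. Hence

$$|U|,\quad|\partial_sU|,\quad\|\nabla_wU\|,\quad m\|\nabla_{Z_l}U\|\ \le\ C_U\tag{7}$$

for an absolute constant $C_U$. Set $A=2C_U+1$. Then $\partial_aE$ is bounded, and we take an absolute constant $A'\ge\sup|\partial_aE|/\eta^2$.

**(a)** Along a unit direction in $y$, we have $|\dot s|,\|\dot w\|\le m^{-1/2}$ and $\sum_l\|\dot Z_l\|^2\le m$. Therefore

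$$|\dot U|\le C+\frac Cm\sum_l\|\dot Z_l\|\le C,\qquad|\ddot U|\le C+\frac Cm\sum_l\|\dot Z_l\|^2\le C.$$

The same bounds hold when the link terms have weights in $[0,3]$. The only term of $\mathcal L^k$ involving $v$ is $\langle v,w\rangle/\eta=\langle\xi,\sqrt m\,w\rangle/\eta$, which is $C$-smooth in $(\xi,y)$. The product rule now gives (a).

**(c)** The function $E-E_0$ is bounded and vanishes at $a=0$, while $E_0$ is coercive with minimum zero.

**(b)** Put $g_l=m\nabla_{Z_l}E$ and

$$\mathcal N^2=|\partial_sE|^2+\|\nabla_wE\|^2+\sum_l\|g_l\|^2=m\|\nabla_yE\|^2.$$

We must prove $E-\min E\le C\mathcal N^2$. By (7), $|s|$ and $\|w-\eta v\|$ are at most $\mathcal N+C$, and $\|Z_l\|\le\|g_l\|+C$. Hence $E-\min E\le E_0+C\le C(1+\mathcal N^2)$. It remains to treat points with $\mathcal N<1/2$.

*Case $a\le1/2$.* Here $E=E_0+\Gamma(2a)U$. For $s\ge1$, the choice of $A$ gives $\partial_sE\ge1$ and $E\ge0$. For $s\le1$, we have $U=0$. So $\min E=0$, our point has $s<1$, and $E=E_0\le\mathcal N^2$ there.

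*Case $a\ge1/2$.* Now $g_l=Z_l-\lambda_l\nabla\zeta_l$, where $\alpha_{m+1}=0$ and

$$\lambda_l=\alpha_l\gamma_{l-1}+4\Gamma'(4\zeta_l-1)\Big[\alpha_{l+1}(3+\zeta_{l+1})+2\eta\,\Gamma(s-2)(3-\zeta_*)\mathbf 1_{l>n}\Big].$$

The bracket is nonnegative, and it vanishes unless $\alpha_l=1$. We show by induction that $\alpha_l\gamma_{l-1}=\alpha_l$ and $\lambda_l=\alpha_l$. The first identity holds for $l=1$. Suppose it holds for $l$.

- If $\alpha_l<1$, then $\lambda_l=\alpha_l$ and $\alpha_{l+1}=0$.
- If $\alpha_l=1$, then $\lambda_l\ge1$, and Lemma 2(b) gives $\zeta_l>1/2$. Hence $\gamma_l=1$ and $\lambda_l=1$.

This completes the induction. Lemma 2(a) then gives $\|Z_l\|<2$ and $g_l=Z_l-\alpha_lu_l$ for every $l$.

By the choice of $B$ and $\eta$, the function

$$\Psi(s,w)=\frac A2s^2-4AB\,\Gamma(2a-1)\,\mathrm{cl}(s/B)+\frac12\|w-\eta v\|^2-\eta\,\Gamma(s-2)(3-\zeta_*)$$

is $\frac12$-strongly convex. We have $E\ge\Psi$ everywhere, because $\gamma_l\le1$ and $\frac12\|Z_l\|^2+\frac12\alpha_l^2-\alpha_l\zeta_l\ge0$.

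At our point, $\gamma_{l-1}=1$ whenever $\alpha_l$ or $\alpha_l'$ is nonzero, and all $\gamma_l$ equal $1$ if $s\ge2$. Thus

$$E=\Psi+\frac1{2m}\sum_l\|g_l\|^2,\qquad\nabla_wE=\nabla_w\Psi,\qquad\partial_sE=\partial_s\Psi-\frac1m\sum_l\alpha_l'\langle g_l,u_l\rangle.$$

It follows that $\|\nabla\Psi\|\le C\mathcal N$, and so $E-\min E\le\Psi-\min\Psi+\mathcal N^2\le C\mathcal N^2$.

**(d)** At a maximizer, $\mathcal N=0$, so $\nabla\Psi=0$. The equation in $s$ gives $s\ge4\,\mathrm{cl}'(s/B)$, which forces $s\ge4$. The equation in $w$ then gives $p=w/\eta=v-\nabla\zeta_{u_*}(w)$, so $\|p-v\|\le3$. If $\|v\|\le9$, then $\|w\|\le12\eta\le2$, and the gradient of the reading is $u_*$. ∎

**Lemma 4.** *For every choice of unit vectors, the local functions of (5) are $C_0$-smooth, with $C_0$ an absolute constant, and $f$ satisfies the PL condition with constant $c/m$. Moreover,*

$$F(0)-\inf F\le CM,\qquad F(0)-f(0,0)\le C,\qquad\delta\le C\sqrt M.$$

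*At every $x$, the following hold.*

*(a) If $\tau_M\le1/2$, then $\|\nabla F(x)\|\ge1/4$.*

*(b) If side lock $(i,j,h)$ is armed and the reading of its key at $\sqrt m\,X_{ijh}/\varrho_j$ is at most $1/2$, then $\|\nabla F(x)\|\ge\sqrt m\,\varrho_j/2$.*

*Proof.* The dual blocks are disjoint, and scaling by $\varrho_j$ preserves the PL constant. So Lemma 3(b) gives the PL condition.

By Lemma 3(a), the second directional derivative of a side term is bounded in absolute value by

$$C\big(\omega_j^2\|\dot X_i\|^2+\|\dot X_{ijh}\|^2+\|\dot Y_{ijh}\|^2\big),$$

and its derivative in $\tau_i$ is bounded by $C\omega_j^22^{-j}$. The contributions involving $X_i$ vanish when the activation is zero. For each $(i,j)$, at most five activations are nonzero. Each $X_i$ also occurs in at most two main terms. Summing proves smoothness.

The same count, with Lemma 3(a) and (c), gives $\delta\le C\sqrt M$ and $F\ge-CM$. At the origin only the first main lock is active, so $|F(0)|,|f(0,0)|\le C$.

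For (a), take the first $i$ with $\tau_i\le1/2$. Main lock $i$ has activation $1$. By Lemma 1,

$$\nabla_{X_i}F=p-\lambda\nabla\tau_i+e,$$

where $p$ is as in Lemma 3(d). The next main lock contributes $\lambda\ge0$, because $\partial_a\mathcal L\le0$. The side locks contribute $\|e\|\le Cc_0\le1/4$.

If $\|X_i\|>9$, then $\nabla\tau_i=0$ and $\|p\|\ge6$. Otherwise $p=X_i-u_*$, and Lemma 2(b) with $\lambda_1=1$ gives $\|p-\lambda\nabla\tau_i\|\ge1/2$. Both cases give (a).

For (b), we have $\nabla_{X_{ijh}}F=\sqrt m\,\varrho_jp$. By Lemma 3(d), $\|p\|<1/2$ would force the reading above $1/2$. ∎

### A.2 Proof of the Lower Bound

Draw all link vectors and keys independently and uniformly from the unit sphere. We compare the true run with the following simulated run.

Each lock has a counter, initially zero. When the counter is $\iota<n$, the lock is **closed** and $u_1,\dots,u_\iota$ are **revealed**. When the counter reaches $n$, the lock is **open** and all its vectors are revealed.

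During a round, every unrevealed vector is **hidden** from every client, with one exception: the next link $u_{\iota+1}$ is not hidden from the clients that hold its link term. A client's simulated oracle replaces every reading of a hidden vector by the constant zero.

A lock is **touched** in a round if its simulated activation is positive at some query. At the end of the round, the counter of each closed, touched lock increases by one.

**Lemma 5.** *For sufficiently large $N$, there is an event $\mathcal E$ of probability at least $3/4$ on which the true and simulated runs coincide. On $\mathcal E$, if a lock is closed after round $t$, the reading of its key at its input $v$ determined by $\bar x_t$ is below $1/8$.*

*Proof.* A simulated answer depends on an unrevealed vector only if that vector is the next link of a touched lock. Such a vector is revealed at the end of the round. So, conditionally on the algorithm's randomness and the revealed vectors, the unrevealed vectors remain independent and uniform.

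Under this conditioning, each query is independent of every vector hidden from its client. Likewise, $\bar x_t$ is independent of every vector still unrevealed after round $t$. A reading of at least $1/8$ requires $\|v\|\le9$ and $\langle u,v\rangle\ge1/8$, which has probability at most $e^{-cN}$. Let $\mathcal E$ be the event that all these readings are below $1/8$. Their number does not depend on $N$, so a union bound gives $\mathbb P(\mathcal E)\ge3/4$ for large $N$.

On $\mathcal E$, the true and simulated functions agree near each query, for the following reasons.

- Every hidden link has $\gamma_l=0$.
- If a client holds link term $l$ and $u_l$ is hidden from it, then $u_{l-1}$ is hidden from it too, by parity. That term therefore vanishes.
- In a closed lock, all links $l>n$ are hidden, so the term containing $\zeta_*$ vanishes.
- If main key $i$ is hidden, then $\tau_i<1/8$, so every activation depending on $\tau_i$ vanishes.

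Induction over the queries shows that the runs coincide. ∎

From now on, assume $\mathcal E$. **Epoch $i$** starts after the round in which main lock $i$ opens. It ends with the round in which main lock $i+1$ opens. Neither main lock $i+1$ nor any side lock $(i,j,h)$ is touched before this epoch.

For a round $t$ of epoch $i$, write $\bar\tau_t=\tau_i(\bar x_t)$ and define:

- $d_t$, the largest value of $|\tau_i(x)-\bar\tau_t|$ over the queries of the round, so that $d_t\le3D_t$;
- $b_t$, the largest $2^{-j}$ such that some side lock $(i,j,h)$ is armed at $\bar x_t$ and closed after the round, with $b_t=2^{-J}$ if there is none;
- $\nu_t$, the number of levels $j$ with $2^{-j-1}\le d_t$.

**Lemma 6.** *In every completed epoch, $\sum_t(b_t+\nu_td_t)\ge c(n-1)$.*

*Proof.* A lock that opens during the epoch has $n-1$ *working rounds*, in which it is touched and after which it is still closed. Call a side lock of level $j$ *paid* if it opens during the epoch and all its working rounds satisfy $\max\{b_t,d_t\}\ge2^{-j-1}$.

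Let $O_j$ count the side locks $(i,j,h)$ that open during the epoch, and let $P_j$ count the paid ones. Since $b_t\ge2^{-J}$, we have $P_J=O_J$.

We regard the indices $h<2^{j-3}+3$ as fictitious locks that are open from the start. The upper end of the index range plays no role, because $\bar\tau_t\le3$.

*Step 1: unpaid locks force openings at the next level.* Let $h$ be an opened, unpaid lock of level $j$. Choose one of its working rounds with $\max\{b_t,d_t\}<2^{-j-1}$. After this round, all armed locks of levels $j$ and $j+1$ are open. Lock $h$ is touched and still closed, so

$$2<|2^j\bar\tau_t-h|<3.$$

Assign to $h$ the *cell* $e=\lfloor2^j\bar\tau_t\rfloor\in\{h-3,h+2\}$. The locks $e-1,e,e+1,e+2$ of level $j$ are armed, so they open strictly before $h$. In particular, **every opened, unpaid lock has a neighbor that opens strictly earlier.** The locks $2e$ and $2e+1$ of level $j+1$ are also armed, and hence open.

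A cell $e$ can be assigned only to $e-2$ and $e+3$. If it is assigned to both, the four locks between them open before both. The earliest of these four has no neighbor that opens strictly earlier, so it is paid. Each paid lock arises in this way for at most four cells.

There are therefore at least $O_j-5P_j$ distinct cells. All satisfy $e\ge2^{j-3}$, and all but at most two give two real locks of level $j+1$. Thus $O_{j+1}\ge2(O_j-5P_j-2)$, that is,

$$2^{-j-1}(O_{j+1}-4)\ge2^{-j}(O_j-4)-5\cdot2^{-j}P_j.$$

Summing over $j<J$ and using $O_J=P_J$ gives

$$5\sum_{j=6}^J2^{-j}P_j\ge2^{-6}(O_6-4).\tag{8}$$

*Step 2: the main lock starts the recursion.* If all working rounds of main lock $i+1$ have $\max\{b_t,d_t\}\ge2^{-7}$, the lemma follows at once. Otherwise, one of them has $64\bar\tau_t>15.5$, and all armed locks of level $6$ are open after it. So some lock $h\ge16$ of level $6$ opens.

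If $P_6=0$, following earlier-opened neighbors from $h$ must lead to a fictitious lock. The locks $11,\dots,16$ then all open, so $O_6\ge6$. Whether or not $P_6=0$, we conclude with (8) that

$$\sum_j2^{-j}P_j\ge1/320.\tag{9}$$

*Step 3: charging paid locks to rounds.* Round $t$ touches at most $6+2^{j+1}d_t$ locks of level $j$. Summing over the working rounds of paid locks gives

$$(n-1)\sum_j2^{-j}P_j\le\sum_t\ \sum_{j:\,2^{-j-1}\le\max\{b_t,d_t\}}\big(6\cdot2^{-j}+2d_t\big).$$

Each of the $\nu_t$ levels with $2^{-j-1}\le d_t$ contributes at most $14d_t$. Every other level in the inner sum has $2^{-j}\le2b_t$ and contributes at most $7\cdot2^{-j}$. The inner sum is thus at most $14\nu_td_t+28b_t$. Together with (9), this proves the lemma. ∎

**Proof of Theorem 1.** Let $\lambda=16C_0\epsilon/L$, and replace $f^k$ by $(L\lambda^2/C_0)f^k(\cdot/\lambda)$. This multiplies gradients by $16\epsilon$ and values by $256C_0\epsilon^2/L$. Take

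$$n=\lfloor c\kappa\rfloor\ge2,\qquad M=\lfloor cL\Delta/\epsilon^2\rfloor\ge2.$$

For small $c$, Lemma 4 shows that the scaled instance satisfies all hypotheses of the theorem.

We work in the unscaled instance. There, (3) holds with accuracy $1/16$ and drift $\hat D=D/\lambda$, and it remains true after averaging over the random vectors. Set

$$H=\min\{\sqrt{m/\ell},\,1/(\ell\hat D)\},\qquad J=\max\{7,\lfloor\log_2H\rfloor\}.$$

For $r=1$, take $\omega_j^2=c_0/J$. For $r>1$, take $\omega_j=c\,2^{-(J-j)(1-1/r)}$, with $c$ small enough that $\sum_j\omega_j^2\le c_0$.

Suppose $\mathcal E$ holds and main lock $M$ is closed after round $R$. Lemmas 4(a) and 5 then give $\|\nabla F(\bar x_t)\|\ge1/4$ for all $t$. By Markov's inequality, this happens with probability at most $1/4$. So, with probability at least $1/2$, the event $\mathcal E$ holds and all main locks open. In particular $R\ge nM$, which proves the theorem when $H<2^7$.

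Now let $H\ge2^7$, so that $H/2\le2^J\le H$. On $\mathcal E$, Lemma 4(b) and the choice of weights give

$$2^Jb_t\le1+C\|\nabla F(\bar x_t)\|^r.$$

We also have

$$2^J\nu_td_t\le C(\ell\,2^JD_t)^r.$$

For $r=1$, this follows from $\nu_t\le J\le C\ell$. For $r>1$, it follows from $\nu_t\le\log_2^+(2^{J+2}d_t)$ and $s\log_2^+(4s)\le Cs^r$.

Apply Lemma 6 to the $M-1$ epochs and take expectations. By (3),

$$c\,2^J(n-1)(M-1)\le CR\big(1+(\ell\,2^J\hat D)^r\big)\le CR.$$

Hence $R\ge cHnM$, which is the claimed bound. ∎

### A.3 Proofs of the Upper Bounds

Dividing $f$ by $L$, we may assume $L=1$. In this subsection, $C$ does not depend on $C_1$. Define

$$f_z(x,y)=f(x,y)+\|x-z\|^2,\qquad\varphi_z(y)=\min_xf_z(x,y),\qquad\Phi(z)=\min_x\big\{F(x)+\|x-z\|^2\big\},$$

with minimizers $x_z(y)$ and $p(z)$, respectively.

Both $f(\cdot,y)$ and $F$ become convex after adding $\|x\|^2/2$. Hence their Moreau envelopes $z\mapsto\varphi_z(y)$ and $\Phi$ are $2$-smooth, and $\nabla\Phi(z)=2(z-p(z))$. Following [17, 19], we use the merit function

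$$V=\big[f_z(x,y)-\varphi_z(y)\big]+\big[\Phi(z)-\varphi_z(y)\big]\ge0.$$

Write $\rho=\|\nabla f_z(x,y)\|$ and $G=\|\nabla\Phi(z)\|$. A subscript $t$ denotes evaluation at $(x_t,y_t,z_t)$. Let $V_t'$ be the value of $V$ at $(x_{t+1},y_{t+1},z_t)$. Put $e_t=g_t-\nabla f(x_t,y_t)$ and $c_1=1/2000$.

**Lemma 7.** *We have $V_1\le C\kappa\Delta$ and $G_1^2\le4\Delta$. Moreover,*

$$\|x-p(z)\|^2\le4V,\qquad c_1\rho^2\le V\le2\kappa\rho^2,\qquad\|\nabla F(x)\|\le G+8\kappa\rho,\tag{10}$$

$$V_t'\le V_t-c_1\rho_t^2+\|e_t\|^2,\tag{11}$$

$$\sqrt{V_{t+1}}\le(1+4\beta_t)\sqrt{V_t'}+\beta_tG_t,\tag{12}$$

$$\Phi(z_{t+1})\le\Phi(z_t)-\tfrac14\beta_tG_t^2+4\beta_tV_t'.\tag{13}$$

*Proof.* Write $\nabla f_z=(g_x,g_y)$. The function $f_z$ is $1$-strongly convex in $x$, and $f_z(p(z),y)\le\Phi(z)$. So the two brackets in $V$ are at least $\frac12\|x-x_z(y)\|^2$ and $\frac12\|p(z)-x_z(y)\|^2$. This gives the first bound in (10).

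Next, $\nabla\varphi_z(y)=\nabla_yf(x_z(y),y)$ differs from $g_y$ by at most $\|x-x_z(y)\|\le\|g_x\|$. Strong convexity bounds the first bracket by $\frac12\|g_x\|^2$. The PL condition at $x_z(y)$ bounds the second by $\frac\kappa2\|\nabla\varphi_z(y)\|^2\le\kappa\rho^2$. Thus $V\le2\kappa\rho^2$. By Lemma 1,

$$\|\nabla F(x)\|\le\|g_x\|+2\|x-z\|+\kappa\|g_y\|\le G+4\sqrt V+2\kappa\rho\le G+8\kappa\rho.$$

For (11), note that $x_z$ is $1$-Lipschitz, so $V$ is $6$-smooth in $(x,y)$. Its gradient is $(g_x,-g_y+2\xi)$ with $\|\xi\|\le\|g_x\|$. With $\theta=1/500$, one step changes $V$ by at most

$$-\tfrac\theta2\rho^2+9\theta\rho\|e\|+54\theta^2(\rho^2+\|e\|^2)\le-\tfrac\theta4\rho^2+\|e\|^2.$$

Taking $e=0$ and using $V\ge0$ also gives $c_1\rho^2\le V$.

As a function of $z$, $V$ is nonnegative and $8$-smooth, so $\sqrt V$ is $2$-Lipschitz. Since $\|x_{t+1}-z_t\|\le2\sqrt{V_t'}+G_t/2$, we obtain (12). Smoothness of $\Phi$ and $\beta_t\le1$ give

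$$\Phi(z_{t+1})\le\Phi(z_t)+\beta_t\big(\|x_{t+1}-p(z_t)\|^2-\|z_t-p(z_t)\|^2\big),$$

which implies (13).

Finally, $\Phi(z_1)-\inf\Phi\le\Delta$ gives $G_1^2\le4\Delta$. Also $V_1\le\|\nabla_xf(x_1,y_1)\|^2+\Delta$, and Lemma 1 gives $\|\nabla_xf(x_1,y_1)\|\le\sqrt{2(1+\kappa)\Delta}+\sqrt{2\kappa\Delta}$. ∎

**The first $S$ rounds.** While the center is fixed, (10) and (11) give

$$\mathbb EV_t'\le\Big(1-\frac{c_1}{2\kappa}\Big)\mathbb EV_t+\mathbb E\|e_t\|^2.\tag{14}$$

For large $C_1$, we have $(1-c_1/(2\kappa))^S\le\kappa^{-3}/C_1$. In the first $S$ rounds, $\mathbb E\|e_t\|^2\le\kappa^{-3/2}\Delta$. Hence $\mathbb EV_t\le C\kappa\Delta$ and $\mathbb E\|\nabla F(x_t)\|^2\le C\kappa^3\Delta$ in these rounds, and $\mathbb EV_S'\le C\Delta/\sqrt\kappa$.

Both schedules have $S/R\le C\epsilon^2/(C_1\Delta)$. By (6), these rounds contribute at most

$$\frac{C\epsilon^2}{C_1\Delta}(\kappa^3\Delta)^{r/2}\le\frac{\epsilon^r}2$$

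to the first average in (3). Their drift is zero. By Jensen's inequality, it therefore suffices to prove

$$\sum_{t>S}\mathbb E\|\nabla F(\bar x_t)\|^2\le R\epsilon^2/4,\qquad\sum_{t>S}\mathbb ED_t^2\le RD^2.\tag{15}$$

**Proof of Theorem 2.** Since $\beta\le1/(C_1\kappa)$, squaring (12) and applying Young's inequality gives

$$V_{t+1}\le\Big(1+\frac{c_1}{4\kappa}\Big)V_t'+C\kappa\beta^2G_t^2.$$

By (10) and (11), $V_t'\le2\kappa\rho_t^2+\|e_t\|^2$. Therefore

$$V_{t+1}\le V_t-\tfrac{c_1}2\rho_t^2+2\|e_t\|^2+C\kappa\beta^2G_t^2.$$

Let $\mathsf P,\mathsf G,\mathsf E$ be the sums over $t>S$ of $\mathbb E\rho_t^2$, $\mathbb EG_t^2$ and $\mathbb E\|e_t\|^2$, respectively. Summing the last inequality and (13) gives

$$\mathsf P\le C\big(\Delta/\sqrt\kappa+\mathsf E+\kappa\beta^2\mathsf G\big),\qquad\mathsf G\le4\Delta/\beta+C(\kappa\mathsf P+\mathsf E).$$

Within a period, the increments of $e_t$ are martingale differences. The initial variance is at most $\sigma^2/(C_1q^2)$. Each later increment has variance at most the squared step length divided by $C_1q$. The squared length of step $t$ is at most $\rho_t^2+\|e_t\|^2$, and each increment affects at most $q$ rounds. Thus

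$$\mathsf E\le\big(R\epsilon^2/\kappa^2+\mathsf P+\mathsf E\big)/C_1.$$

For large $C_1$, these three inequalities and the choice of $R$ yield

$$\mathsf P+\mathsf E\le C\Big(\frac\Delta{\sqrt\kappa}+\frac{R\epsilon^2}{C_1\kappa^2}\Big)\le\frac{CR\epsilon^2}{C_1\kappa^2},\qquad\mathsf G\le\frac{CR\epsilon^2}{C_1}.$$

The last bound in (10) now gives the first part of (15). For $t>S+1$ we have $D_t\le\|x_t-x_{t-1}\|$, and $D_{S+1}=0$. Hence $\sum_t\mathbb ED_t^2\le\mathsf P+\mathsf E\le R\epsilon^2/\kappa^2$.

After round $S$, each client makes $O(R+(Rq+q^2)/K)$ calls. Condition (6) implies $\epsilon^2\le\Delta/\kappa^3$, so the first $S$ rounds use $O(S+\sigma^2/(K\epsilon^2))$ calls per client. Substituting $q$ and $R$ gives the stated count. ∎

**Proof of Theorem 3.** Let $\hat V_b=V_{bS}'$ and $\hat G_b=G_{bS}$. By (12), block $b+1$ starts with $V\le26(\hat V_b+\beta^2\hat G_b^2)$. By (14), each block multiplies $V$ by at most $\kappa^{-3}/C_1$. Together with (13), this gives

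$$\sum_b\hat V_b\le\frac C{C_1\kappa^3}\Big(\kappa\Delta+\sum_b\hat V_b+\beta^2\sum_b\hat G_b^2\Big),\qquad\sum_b\hat G_b^2\le\frac{4\Delta}\beta+16\sum_b\hat V_b.$$

For large $C_1$, it follows that $\sum_b\hat V_b\le\Delta/\kappa^2$ and $\sum_b\hat G_b^2\le20\Delta/\beta$.

Block $b+1$ reports $x_{bS+1}$. Applying (10) with the old center gives

$$\|\nabla F(x_{bS+1})\|^2\le C(\hat G_b^2+\kappa^2\hat V_b).$$

Within the block, $V$ does not increase. The first bound in (10), applied with the new center, therefore gives $D_t^2\le C(\hat V_b+\beta^2\hat G_b^2)$. Since $\beta\ge\kappa^{-1/2}$, summing over the blocks yields

$$\sum_{t>S}\|\nabla F(\bar x_t)\|^2\le CS\Delta/\beta,\qquad\sum_{t>S}D_t^2\le CS\beta\Delta.$$

As $R\ge C_1S\Delta/(\beta\epsilon^2)$ and $\beta\epsilon\le D$, both parts of (15) follow. ∎
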